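\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Sc{\mathcal{S}}
\def\Nc{\mathcal{N}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Supermartingale Brenier's Theorem with full marginals\\ beyond the Spence--Mirrlees condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the supermartingale optimal transport problem with a continuum of marginals for rewards that satisfy a twist condition. This condition is strictly weaker than the Spence--Mirrlees condition of Bayraktar, Deng and Norgilas \cite{BDN}, and the one-period optimizers need no longer be canonical couplings. We prove that their Markovian iterations nevertheless converge to a local L\'evy process with one jump destination from each state, that this process is optimal, and that there is no duality gap. The marginals need not satisfy a dispersion assumption or have a single phase transition curve. The limit depends on the reward: for Spence--Mirrlees rewards we recover the process of \cite{BDN}, and in the Bachelier model we give twisted rewards for which that process is not optimal.
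\end{abstract}

\tableofcontents

\section{Introduction}

Brenier's theorem says that, for a suitable reward $c$, the best coupling of two probability measures sends each point to a single destination. On the line this follows from the Spence--Mirrlees condition $c_{xy}>0$, and the optimizer is the same for all such rewards. The general form of the theorem (see Gangbo and McCann \cite{GM}) separates these two conclusions. It asks only for the \emph{twist} condition that $y\mapsto c_x(x,y)$ be injective, and it produces a map which depends on $c$.

Martingale optimal transport, which originates in Beiglb\"ock et al.\ \cite{BHP} and Galichon et al.\ \cite{GHT}, has an analogue of the first statement. When $c_{xyy}$ has a strict sign, the optimizer is one of the curtain couplings of Beiglb\"ock and Juillet \cite{BJ}; see also Henry-Labord\`ere and Touzi \cite{HLT}. For supermartingales, Nutz and Stebegg \cite{NS} showed that the decreasing supermartingale coupling is optimal whenever
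\begin{equation}\label{eq:SM}
c_{xy}>0\quad\text{and}\quad c_{xyy}<0.
\end{equation}

With a continuum of marginals $(\mu_t)_{t\in[0,1]}$, one can iterate the one-period optimizers along a partition and let the mesh vanish. Henry-Labord\`ere, Tan and Touzi \cite{HLTT} and Juillet \cite{Ju} did this for curtain couplings. Under regularity and shape conditions on the marginals, the limit is a local L\'evy process in the sense of Carr et al.\ \cite{CGMY}, and by \cite{HLTT} it solves a continuous-time transport problem. The work closest to ours is Bayraktar, Deng and Norgilas \cite{BDN}, whose Theorems 3.14 and 3.15 establish convergence and optimality for supermartingales. They assume \eqref{eq:SM}, four bounded derivatives of the distribution function, that nearby densities cross exactly twice (the dispersion assumption), and regularity of the resulting phase transition curve. Other criteria for choosing a martingale with given marginals are studied by Hobson \cite{Ho} and Br\"uckerhoff et al.\ \cite{BHJ}. Guo et al.\ \cite{GTT} prove existence and duality for payoffs that are upper semicontinuous in the $S$-topology.

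In this paper we show that the convergence and optimality theorems do not need \eqref{eq:SM}. It is enough that
\begin{equation}\label{eq:twistintro}
y\longmapsto \tau(x,y):=\frac{c_x(x,y)}{x-y}\quad\text{is negative and has a positive derivative.}
\end{equation}
Condition \eqref{eq:SM} says that $c_x(x,\cdot)$ is increasing and concave, which constrains all its chords. Condition \eqref{eq:twistintro} constrains only the chords issued from the point $y=x$. For marginals with a $C^1$ distribution function (Assumption \ref{ass:mu}) we obtain the following.
\begin{itemize}
\item There is no duality gap. If the value is finite, it is attained by a process that drifts down at a speed $j(t,x)$ and jumps up to a single point $T(t,x)$. All optimizers have the same expected jump measure (Theorem \ref{thm:opt}).
\item Under a growth condition on $c$, the Markovian iterations of any optimal one-period couplings are tight, and their limit points follow these dynamics. If moreover the density is $C^1$, with locally bounded time derivative, and the supports are unbounded above, the whole sequence converges to a Markov process (Theorem \ref{thm:conv}).
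\end{itemize}

The proofs in \cite{BDN,HLTT} expand explicit formulae for the one-period couplings. Under \eqref{eq:twistintro} no such formulae are available, and $(j,T)$ does depend on $c$ (Section \ref{sec:bachelier}). We instead define $(j,T)$ by a linear programme at each fixed time, whose constraint is the forward equation for put prices. The main work is to show that this programme has a unique solution, of finite variation and carried by a graph, and that the one-period generators converge to it in $L^1$.

Several tools are borrowed. The exchange and countability arguments are modelled on \cite{BJ}. Convex minorants of differences of put prices are used to describe shadows by Beiglb\"ock et al.\ \cite{BHN}. The function $\tau$ and its monotonicity appear in Hobson and Klimmek \cite{HK}, for one marginal and together with a sign condition on $c_{xyy}$, and our hedges have the same form as theirs. Rough coefficients are handled as in DiPerna and Lions \cite{DL} and Figalli \cite{Fi}.

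Financially, duality means that the claim can be superhedged without short sales, at a cost arbitrarily close to its highest model price. Our hedges use puts of finitely many maturities. Unlike \cite{BDN}, we do not construct a hedge that attains the infimum. Also, our uniqueness statement for the limiting equation is among solutions with the prescribed marginals.

Section \ref{sec:problem} sets up the discrete, continuous and infinitesimal problems. Section \ref{sec:main} contains the main results, and Section \ref{sec:examples} two examples. The appendices treat compactness and duality for the infinitesimal problem, and the support of one-period optimizers.

\section{Supermartingale optimal transport problem}\label{sec:problem}

Let $\mu=(\mu_t)_{t\in[0,1]}$ be probability measures on $\R$ with finite first moments, non-decreasing in convex-decreasing order. Let $F(t,\cdot)$ be the distribution function of $\mu_t$, and $\ell_t,r_t$ the endpoints of its support. Since $t\mapsto\ell_t$ is non-increasing, we put
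\[
\ell:=\ell_1,\qquad I:=(\ell,\infty),\qquad E:=\{(t,x):t\in[0,1],\ \ell_t<x<r_t\}.
\]
The next two assumptions are in force throughout.

\begin{Assumption}\label{ass:c}
The reward $c\in C^3(I^2)$ satisfies $c(x,x)=c_y(x,x)=0$, and
\[
\tau(x,y)=\frac{c_x(x,y)}{x-y}=-\int_0^1c_{xy}(x,x+s(y-x))\,ds
\]
satisfies $\tau<0$ and $\tau_y>0$ on $I^2$.
\end{Assumption}

\begin{Assumption}\label{ass:mu}
$F$ is continuous, and Lipschitz in $t$ on $[0,1]\times K$ for each compact $K\subset I$. Moreover $F\in C^1(E)$, $f:=\partial_xF>0$ on $E$, and $t\mapsto r_t\in(\ell,\infty]$ is continuous.
\end{Assumption}

We set $f=0$ outside $E$, $f_t=f(t,\cdot)$ and $\tau(\cdot,\infty)=0$. The integral formula shows that \eqref{eq:SM} implies $\tau<0$ and $\tau_y>0$. Let $\Theta_{x,y}(k):=|y-k|$ for $k$ strictly between $x$ and $y$, and $\Theta_{x,y}(k):=0$ otherwise. Then
\begin{equation}\label{eq:ctau}
c(x,y)=\int\tau(k,y)\Theta_{x,y}(k)\,dk\le0,\qquad c_{yy}(x,x)=\tau(x,x).
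\end{equation}
Conversely, \eqref{eq:ctau} builds a reward from any smooth $\tau$. For instance, $\tau(x,y)=-a(x)\phi(y)$ with $a,\phi>0$ and $\phi'<0$ satisfies Assumption \ref{ass:c}. On $\R^2$ it never satisfies \eqref{eq:SM}, because $c_{xy}=a(x)(\phi(y)+(y-x)\phi'(y))$ changes sign.

\subsection{Discrete-time supermartingale optimal transport}

Fix partitions $\pi_n=(t^n_i)_i$ of $[0,1]$ with mesh tending to zero. Let $\mathbf P_{\pi_n}(\mu)$ be the supremum of $\E\sum_ic(X_i,X_{i+1})$ over supermartingales with $X_i\sim\mu_{t^n_i}$. The supermartingale couplings of two consecutive marginals form a compact set, which is non-empty by Strassen's theorem. Since $c$ is continuous and non-positive, one of them is optimal. Choose any optimal coupling for each period. The resulting Markov chain attains $\mathbf P_{\pi_n}(\mu)$, and we denote by $\P^n$ the law of its piecewise constant c\`adl\`ag interpolation.

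\subsection{Continuous-time supermartingale optimal transport}

Let $X$ be the canonical process on the set of c\`adl\`ag paths with $X_t,X_{t-}\in I$ and $X_t\le r_t$ for all $t$, equipped with the Skorokhod topology. Let $\Sc_\infty$ be the set of supermartingale laws, and $\Sc_\infty(\mu)$ the subset with marginals $\mu$. As in \cite{BDN}, put
\[
C(X):=\frac12\int_0^1c_{yy}(X_t,X_t)\,d[X]^c_t+\sum_{0<t\le1}c(X_{t-},X_t),\qquad
\mathbf P_\infty(\mu):=\sup_{\P\in\Sc_\infty(\mu)}\E^\P[C(X)].
\]
A superhedge consists of a finite measure $\gamma$ on $[0,1]$, a locally bounded $\mu_t(dx)\gamma(dt)$-integrable function $\lambda$, and a locally bounded predictable process $H\ge0$. Under every $\P\in\Sc_\infty$, the integral $H\cdot X$ must be a supermartingale and
\[
\int\lambda(t,X_t)\,\gamma(dt)+(H\cdot X)_1\ge C(X)\quad\text{a.s.}
\]
The dual value $\mathbf D_\infty(\mu)$ is the infimum of $\iint\lambda\,d\mu_t\,d\gamma$ over superhedges. Clearly $\mathbf P_\infty(\mu)\le\mathbf D_\infty(\mu)$.

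\subsection{Infinitesimal supermartingale optimal transport}

Let $P(t,k):=\int(k-x)^+\mu_t(dx)$, which is non-decreasing in $t$, and $U:=P(1,\cdot)-P(0,\cdot)$. The function $U$ is bounded, and $U(k)=o(1\wedge(k-\ell))$ as $k\downarrow\ell$. Since $P(t,k)-P(t,k')$ is Lipschitz in $t$, the singular part of $d_tP(t,k)$ does not depend on $k$. Its mass is thus at most $\inf U=0$. Hence
\[
P(t,k)=P(0,k)+\int_0^tu_s(k)\,ds,\qquad u_t\ge0,\qquad u_t'=\partial_tF(t,\cdot),
\]
and $u_t$ is locally Lipschitz on $I$, uniformly in $t$. A calibrated supermartingale has to produce $u_t$ from jumps, downward drift and diffusion. This leads to the following definition.

\begin{Definition}
A \emph{plan} is a triple $\Gamma=(J,B,\sigma)$ of non-negative Radon measures, with $J$ on $\{(x,y)\in I^2:x\ne y\}$ and $B,\sigma$ on $I$. Its \emph{profile} and its \emph{reward} are
\[
\sigma(dk)+\Big(B((\ell,k))+\int\Theta_{x,y}(k)\,J(dx,dy)\Big)dk,\qquad R(\Gamma):=\int c\,dJ+\int\tau(k,k)\,\sigma(dk).
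\]
It is a plan for $(u,r)$ if its profile is $u(k)\,dk$ and it charges no point with a coordinate above $r$. We let $V(u,r)\in[-\infty,0]$ be the supremum of $R$ over such plans.
\end{Definition}

To define convergence, let $Z:=I\times(\ell,\infty]$ and $\varrho(x,y):=(y-x)^2/(1+|y-x|)$. We identify $\Gamma$ with the measure on $Z$ given by $\varrho J$, plus $2\sigma$ on the diagonal, plus $B$ on $\{y=\infty\}$. Its profile is then $\int\theta_{x,y}\,d\Gamma$, where
\[
\theta_{x,y}(dk):=\frac{\Theta_{x,y}(k)}{\varrho(x,y)}dk,\qquad\theta_{x,x}:=\tfrac12\delta_x,\qquad\theta_{x,\infty}(dk):=\1_{\{k>x\}}dk .
\]
By the properties of $U$, we can fix a continuous $w>0$ on $I$ such that, for $k_0\in I$,
\begin{equation}\label{eq:w}
\int_IwU<\infty,\quad\int_{k_0}^\infty w<\infty,\quad\int_{k_0}^\infty kw(k)\,dk=\infty,\quad\int_\ell^{k_0}(1\wedge(k-\ell))w(k)\,dk=\infty.
\end{equation}
The function $p(x,y):=\theta_{x,y}(w)$ is positive and continuous on $Z$. We write $\Gamma_n\to\Gamma$ if the finite measures $p\Gamma_n$ converge weakly to $p\Gamma$. The next lemma is proved in Appendix \ref{app:A}.

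\begin{Lemma}\label{lem:LP}
Let $u\in L^1(w)$.
\begin{itemize}
\item[\rm(i)] If $\Gamma_n$ is a plan for $(u_n,r_n)$, with $u_n\to u$ in $L^1(w)$ and $r_n\to r$, then a subsequence converges to a plan $\Gamma$ for $(u,r)$, and $\limsup R(\Gamma_n)\le R(\Gamma)$ along it. In particular $V$ is upper semicontinuous, and is attained when finite.
\item[\rm(ii)] For every $v>V(u,r)$ there is $g\in C_c(I)$ with $\int gu<v$ such that $\psi(x):=\int(k-x)^+g(k)\,dk$ satisfies, for all $x,y\in I$ with $x,y\le r$,
\[
\psi'(x)\le0,\qquad\psi''(x)\ge c_{yy}(x,x),\qquad\psi(y)-\psi(x)-\psi'(x)(y-x)\ge c(x,y).
\]
\end{itemize}
\end{Lemma}

For $t\in[t^n_i,t^n_{i+1})$ write $\Delta:=t^n_{i+1}-t^n_i$ and $f^n_t:=f(t^n_i,\cdot)$. Let $u^n_t$ be the average of $u_s$, and $r^n_t$ the maximum of $r_s$, over $s\in[t^n_i,t^n_{i+1}]$. By Lebesgue differentiation and the uniform Lipschitz bound, for a.e.\ $t$,
\begin{equation}\label{eq:un}
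u^n_t\to u_t\quad\text{in $L^1(w)$ and locally uniformly.}
\end{equation}
For $k\ne x$ we have $(k-y)^+-(k-x)^+=\1_{\{x<k\}}(x-y)+\Theta_{x,y}(k)$. So a supermartingale kernel $\kappa$ from $\mu_{t^n_i}$ to $\mu_{t^n_{i+1}}$ defines a plan $\Gamma^n_t$ for $(u^n_t,r^n_t)$, namely
\[
J=\Delta^{-1}\1_{\{x\neq y\}}f^n_t(x)\,dx\,\kappa(x,dy),\qquad B=\Delta^{-1}\Big(x-\int y\,\kappa(x,dy)\Big)f^n_t(x)\,dx,\qquad\sigma=0.
\]
It also defines a generator $L^n_t\varphi:=(\kappa\varphi-\varphi)/\Delta$. For $\varphi\in C^2_c(I)$, Taylor's formula gives
\begin{equation}\label{eq:gen}
f^n_tL^n_t\varphi(x)\,dx=\int_y\theta_{x,y}(\varphi'')\,\Gamma^n_t(dx,dy),\qquad\|f^n_tL^n_t\varphi\|_{L^1}\le\int|\varphi''|u^n_t .
\end{equation}

\section{Main results}\label{sec:main}

We proceed in four stages. We first solve the infinitesimal problem, which provides the coefficients $(j,T)$. We then construct the corresponding process and prove that it is optimal. Next we identify the limit points of $(\P^n)$, and finally we show that there is only one.

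\subsection{Characterization of the coefficients}

The twist condition gives \eqref{eq:SM} near the diagonal, together with a global tangent inequality.

\begin{Lemma}\label{lem:tangent}
For each compact $K\subset I$ there is $\eta>0$ such that, for $k\in K$ and $|z-k|\le3\eta$, we have $c_{xy}(k,z)>0$, $c_{xyy}(k,z)<0$ and
\[
c_x(k,y)<c_x(k,z)+c_{xy}(k,z)(y-z)\quad\text{for all }y\in I\setminus\{z\}.
\]
\end{Lemma}
\begin{proof}
On the diagonal $c_{xy}=-\tau$ and $c_{xyy}=-2\tau_y$. So the two signs hold for $|z-k|\le\eta_0$, for some $\eta_0>0$, and concavity gives the inequality when also $|y-k|\le\eta_0$. For $|y-k|\ge\eta_0$, the monotonicity of $\tau(k,\cdot)$ gives $m>0$ with
\[
c_x(k,y)-c_{xy}(k,k)(y-k)=-(y-k)(\tau(k,y)-\tau(k,k))\le-m|y-k|.
\]
The tangents to $c_x(k,\cdot)$ at $z$ and at $k$ differ at $y$ by $O(|z-k|(1+|y-k|))$. It remains to take $\eta$ small.
\end{proof}

For a plan without downward jumps, we merge jumps and drift into the measure
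\[
b(dx,dy):=(y-x)J(dx,dy)+B(dx)\delta_\infty(dy)\quad\text{on }\{x<y\le\infty\},
\]
whose support in this set we call $S$. A unit mass of $b$ at $(x,y)$ has profile $e_{x,y}:=\Theta_{x,y}/(y-x)$, with $e_{x,\infty}:=\1_{(x,\infty)}$, and reward $\int\tau(k,y)e_{x,y}(k)\,dk$. The \emph{flux} of the plan is $\Phi(k):=J(x<k<y)$. Differentiating $e_{x,y}$ shows that, wherever the terms are locally finite,
\begin{equation}\label{eq:deriv}
d\Big(\int e_{x,y}(k)\,db\Big)=b(dk\times(\ell,\infty])-\Phi(k)\,dk .
\end{equation}

\begin{Proposition}\label{prop:static}
Let $u\in L^1(w)$ be locally Lipschitz, with $V(u,r)>-\infty$. Then there is exactly one optimal plan for $(u,r)$. It has no diffusion and no downward jumps, and
\[
b(dx,dy)=\beta(x)\,dx\,\delta_{T(x)}(dy),\qquad\beta=u'+\Phi,
\]
for a Borel map $T$ with $x<T(x)\le\infty$. If $K'\subset I$ is a compact neighbourhood of a compact set $K$, then $\beta\le C\|u\|_{W^{1,\infty}(K')}$ a.e.\ on $K$, where $C$ depends only on $c,K,K'$.
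\end{Proposition}

\begin{proof}
Take any optimal plan. If $y<k$ then $\tau(k,y)<\tau(k,k)$. So replacing downward jumps by diffusion with the same profile would increase the reward, and there are none.

We shall use the following \emph{exchange principle}. Suppose that finitely many points of $S$ have neighbourhoods such that, for any choice of one point in each, bounded masses at the chosen points can be replaced measurably by a plan with the same profile and a larger reward. Average this replacement against the product of the restrictions of $b$ to the neighbourhoods. A small multiple of the average can be performed, and it improves the plan. Hence such points do not exist.

\emph{Step 1: crossings.} Say that $(x',y')$ and $(x,y)$ \emph{cross} if $x'<x<y'<y$. With $\vartheta:=(y'-x)/(y-x)$, we then have a.e.
\[
\Theta_{x',y'}+\vartheta\Theta_{x,y}=\Theta_{x,y'}+(1-\vartheta)\Theta_{x',x}+\vartheta\Theta_{x',y}.
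\]
For $y=\infty$ read $\vartheta=0$ and $\vartheta\Theta_{z,\infty}=(y'-x)e_{z,\infty}$, which is drift. Replacing the left side by the right side changes the reward by $\int_{x'}^xG(k)\,dk$, where
\begin{align}
G(k)&:=c_x(k,y')-(1-\vartheta)c_x(k,x)-\vartheta c_x(k,y)\label{eq:gain}\\
&\ge(y'-x)[\tau(k,y)-\tau(k,y')]-(x-k)[\tau(k,y')-\tau(k,x)].\nonumber
\end{align}
The last term of \eqref{eq:gain} is absent if $y=\infty$. The inequality follows from $y'-k=(1-\vartheta)(x-k)+\vartheta(y-k)$ and $\vartheta(y-k)\ge y'-x$. We draw two conclusions.
\begin{itemize}
\item[(a)] Locally in $x'$, no two points of $S$ cross with $y'-x'\le\eta$. Indeed, $G>0$ by Lemma \ref{lem:tangent} with $z=y'$.
\item[(b)] All but countably many vertical sections of $S$ have at most one point. Indeed, fix rationals $z_1<z_2$ and consider the set of $x$ whose section has a point below $z_1$ and a point above $z_2$. If $x'$ is in this set and $x>x'$ is close enough to $x'$, then $x$ is not, since the lower bound would give a crossing with $G>0$. A set whose points are isolated from the right is countable.
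\end{itemize}

\emph{Step 2: small jumps.} Cover $K$ by the middle thirds of intervals $[a,a']\subset K'$ of a fixed length, smaller than the constant $\eta$ for $K'$. Fix one of them. Call \emph{inner} the jumps and the diffusion contained in $[a,a']$, and let $u_1$ be their profile. Let $\Phi_2$ be the flux of the other jumps, and $\beta_2(dx):=b(dx\times(a',\infty])$. A jump over $k\in(a,a')$ that is not inner contributes at least $k-a$ to the profile at $a$, or at least $a'-k$ to the profile at $k$. Together with \eqref{eq:deriv}, this gives on $(a,a')$
\begin{equation}\label{eq:u1}
du_1=(u'+\Phi_2)\,dk-\beta_2,\qquad\Phi_2(k)\le\Big(\frac1{k-a}+\frac1{a'-k}\Big)\sup_{K'}u .
\end{equation}
Thus $u_1$ has locally bounded variation on $(a,a')$, and $u_1(x-)-u_1(x+)=\beta_2(\{x\})\ge0$.

For $z\in[a,a')$, let $\bar u_z$ be the profile on $(z,\infty)$ of the inner jumps that start at or before $z$. Let $\hat u_z$ be the largest convex non-increasing function on $(z,\infty)$ that lies below $u_1$ a.e. Then $\bar u_z\le\hat u_z$. We claim that
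\begin{equation}\label{eq:hull}
\bar u_z=\hat u_z\quad\text{for a.e. }z\in(a,a').
\end{equation}
Write $c(x,y)=\int c_{yy}(x,k)\Theta_{x,y}(k)\,dk$ and $c_{yy}(x,k)=\tau(k,k)-\int_x^kc_{xyy}(z,k)\,dz$. Then the reward of the inner part is
\begin{equation}\label{eq:innerR}
\int\tau(k,k)u_1(k)\,dk+\iint_{a<z<k<a'}|c_{xyy}(z,k)|\,\bar u_z(k)\,dz\,dk .
\end{equation}
Let $z'<z$. On $(z,\infty)$ we have $\hat u_{z'}\le\hat u_z$. Where the inequality is strict, $\hat u_{z'}$ is locally affine, since otherwise it could be raised to a chord. So $\hat u_z-\hat u_{z'}$ is continuous, non-negative, and locally convex where it is positive. It is therefore convex, and it vanishes beyond $a'$. Given a finite grid $a=z_0<z_1<\dots<a'$, put $\hat u_{z_{-1}}=0$ and consider the jump measure
\[
\sum_i\delta_{z_i}(dx)\,\1_{\{y>z_i\}}(\hat u_{z_i}-\hat u_{z_{i-1}})''(dy).
\]
Its jumps starting at or before $z_i$ have profile $\hat u_{z_i}$ on $(z_i,\infty)$. Its total profile is thus at most $u_1$, and we complete it by diffusion. As the mesh vanishes, the reward of this competitor tends to \eqref{eq:innerR} with $\hat u_z$ in place of $\bar u_z$, because $z\mapsto\hat u_z(k)$ is monotone. Optimality now gives \eqref{eq:hull}.

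At a continuity point $z$ of $u_1$, comparison with functions $k\mapsto(u_1(z)-\epsilon-M(k-z))^+$ gives $\hat u_z(z+)=u_1(z)$. For a.e.\ $z$, the profile of the inner jumps at $z$ is $\bar u_z(z+)$. So \eqref{eq:hull} shows that $\sigma=0$ on $(a,a')$.

\emph{Step 3: $u_1$ vanishes on the support of $\beta_2$.} Let $x\in(a,a')\cap\supp\beta_2$. By (a), no inner jump passes over $x$, so $\hat u_z(x)=0$ for a.e.\ $z<x$. If $u_1(x+)>0$, then $u_1$ is bounded away from zero near $x$, which forces $\hat u_z(x)>0$ for $z$ close to $x$. Hence $u_1(x+)=0$.

Suppose that $\alpha:=u_1(x-)=\beta_2(\{x\})>0$, and let $h$ be small. The function $\bar u_{x-h}$ is convex, lies below $u_1$ and vanishes at $x$. So the inner jumps starting in $(x-h,x)$ have profile at least $\alpha/4$ on $(x-h/2,x)$. They land in $(x-h,x]$, and turning them into diffusion costs $O(h^2)$. Now take one eighth of the jumps and drift that make up $\beta_2(\{x\})$, and move their starting point to $x-h/2$, keeping their $J$- and $B$-masses. This adds a profile between $\alpha/8$ and $\alpha/4$ on $(x-h/2,x)$, which we remove from the new diffusion. The gain is at least
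\[
\frac\alpha8\int_{x-h/2}^x[\tau(k,a')-\tau(k,k)]\,dk,
\]
which is of order $h$. This contradicts optimality, so $\alpha=0$.

\emph{Step 4: structure.} By Step 3, $u_1$ is continuous on $(a,a')$, and $\beta_2$ does not charge $\{u_1>0\}$. By \eqref{eq:u1}, $u_1$ is then Lipschitz on the middle half of $[a,a']$, with constant at most $M:=C\|u\|_{W^{1,\infty}(K')}$. After increasing $C$, we have $(u_1(z)-M(k-z))^+\le u_1(k)$ for $z$ in the middle third and a.e.\ $k>z$. By \eqref{eq:hull}, the flux of the inner jumps at a.e.\ such $z$ is $-\hat u_z'(z+)\le M$. So $\Phi\le C\|u\|_{W^{1,\infty}(K')}$ a.e.\ on $K$.

The $b$-mass of the jumps contained in an interval is at most the integral of $\Phi$ over it. Hence the first marginal of $b$ is locally finite, and by \eqref{eq:deriv} it has density $\beta=u'+\Phi$. In particular it has no atoms, and (b) shows that $b$ is carried by a graph.

\emph{Step 5: uniqueness.} The average of two optimal plans is optimal, so both are carried by the same graph. Let $\beta^*$ be the absolute difference of their densities. Let $u^*$ and $\Phi^*$ be the profile and flux of $\beta^*(x)dx\,\delta_{T(x)}(dy)$. Subtracting the two identities $\beta=u'+\Phi$ gives $\beta^*\le\Phi^*$. By \eqref{eq:deriv}, $u^*$ is non-increasing. But $0\le u^*\le2u$, and $\liminf_{k\downarrow\ell}u(k)=0$ by \eqref{eq:w}. Thus $u^*=0$ and $\beta^*=0$.
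\end{proof}

Since $\beta$ is locally bounded, the profile $\int e_{x,T(x)}\beta(x)\,dx$ is continuous, and so it equals $u$ everywhere. Hence $v_z:=\int_{x\le z}e_{x,T(x)}\beta(x)\,dx$ is convex and non-increasing on $[z,\infty)$, and
\begin{equation}\label{eq:v}
v_z\le u,\qquad v_z(z)=u(z),\qquad v_z'(z+)=-\Phi(z).
\end{equation}

\subsection{Optimality of the local L\'evy process}

Suppose that $\int_0^1V(u_t,r_t)\,dt>-\infty$. For a.e.\ $t$, let $\Gamma_t$ be the optimal plan for $(u_t,r_t)$. The map $t\mapsto\Gamma_t$ has a Borel graph, so we may take $\beta(t,x)$ and $T(t,x)$ jointly Borel. The function $\beta$ is integrable on $[0,1]\times K$ for compact $K\subset I$. It vanishes a.e.\ outside $E$, since $u_t=0$ below $\ell_t$. Put
\[
j:=\frac\beta f\1_E,\qquad\nu:=\frac j{T-x},\qquad L_t\varphi(x):=j\int e_{x,T}(k)\varphi''(k)\,dk=\nu\,[\varphi(T)-\varphi(x)]-j\varphi'(x),
\]
for $\varphi\in C_c^2(I)$, with $\nu=0$ where $T=\infty$. We consider the equation
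\begin{equation}\label{eq:SDE}
X_t=X_0+\int_0^t(T(s,X_{s-})-X_{s-})\,dN_s-\int_0^tj(s,X_{s})\,ds,
\end{equation}
where the counting measure $dN$ of the jump times has compensator $\nu(s,X_{s-})\,ds$. On $\{T<\infty\}$ the drift compensates the jumps, and on $\{T=\infty\}$ the process only moves down. Under any $\P\in\Sc_\infty(\mu)$, the last integral in \eqref{eq:SDE} is a.s.\ finite. By localization and \cite[Theorem II.2.42]{JS}, such a $\P$ solves \eqref{eq:SDE} if and only if $\varphi(X_t)-\int_0^tL_s\varphi(X_s)\,ds$ is a martingale for each $\varphi\in C^2_c(I)$.

\begin{Theorem}\label{thm:opt}
Under Assumptions \ref{ass:c} and \ref{ass:mu},
\[
\mathbf P_\infty(\mu)=\mathbf D_\infty(\mu)=\int_0^1V(u_t,r_t)\,dt .
\]
Suppose that this value is finite.
\begin{itemize}
\item[\rm(i)] Equation \eqref{eq:SDE} has a solution in $\Sc_\infty(\mu)$. Every such solution is optimal, and the value equals $\iint_{\{T<\infty\}}c(x,T(t,x))\,\nu f\,dx\,dt$.
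\item[\rm(ii)] Under every optimizer, $[X]^c=0$, each jump lands at $T(t,X_{t-})$, and the expected number of jumps starting in $dt\,dx$ is $\nu f\,dt\,dx$.
\end{itemize}
\end{Theorem}

The proof rests on two lemmas. Both concern a choice of one supermartingale kernel for each period of each $\pi_n$, with the prescribed marginals, and the property
\begin{equation}\label{eq:strong}
f^nL^n\varphi\to fL\varphi\quad\text{in }L^1([0,1]\times I),\quad\text{for all }\varphi\in C^2_c(I).
\end{equation}
By \eqref{eq:gen}, the norms $\|f^n_tL^n_t\varphi\|_{L^1}$ are uniformly integrable in $t$. So it suffices to check that $\|f^n_tL^n_t\varphi-f_tL_t\varphi\|_{L^1}\to0$ in measure, for $\varphi$ in a countable dense family $(\varphi_m)$.

\begin{Lemma}\label{lem:MP}
If \eqref{eq:strong} holds, the interpolated Markov chains $X^n$ are tight. Every limit point belongs to $\Sc_\infty(\mu)$ and solves \eqref{eq:SDE}.
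\end{Lemma}
\begin{proof}
By the maximal inequalities, $X^n$ stays in a compact subset of $I$ with probability close to one, uniformly in $n$. If $\ell$ is finite, we use here that $\P(\inf X^n\le\ell+\epsilon)\le P(1,\ell+2\epsilon)/\epsilon$. The variable $X^n_t$ has density $f^n_t$, and $f^n\to f$ in $L^1$ by Scheff\'e's lemma. So for bounded continuous $h$,
\begin{equation}\label{eq:h}
\E\int_0^1|L^n\varphi-h|(t,X^n_t)\,dt\to\iint|L\varphi-h|f,
\end{equation}
and the right side can be made arbitrarily small. In particular $L^n_t\varphi(X^n_t)$ is uniformly integrable on the product of $[0,1]$ and the sample space.

Along $\pi_n$, the process $\varphi(X^n_t)-\int_0^tL^n_s\varphi(X^n_s)\,ds$ is a martingale. Hence, for $\pi_n$-valued stopping times $\zeta\le\zeta'$,
\[
\E\big[(\varphi(X^n_{\zeta'})-\varphi(X^n_\zeta))^2\big]\le\E\int_\zeta^{\zeta'}\big(|L^n_s(\varphi^2)|+2\|\varphi\|_\infty|L^n_s\varphi|\big)(X^n_s)\,ds .
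\]
Taking $\varphi(x)=x$ on a large compact set yields Aldous' criterion \cite[Theorem VI.4.5]{JS}. Thus the laws are tight, and their limits have no fixed discontinuities. In particular the limits have marginals $\mu$. The negative parts of the marginals are uniformly integrable, so the supermartingale property of $X^n\wedge M$ passes to the limit, and then we let $M\to\infty$. Finally, replace $L^n\varphi$ by $h$ in the martingale above, pass to the limit, and let $h\to L\varphi$ in $L^1(f)$. By \eqref{eq:h}, the limit solves the martingale problem.
\end{proof}

\begin{Lemma}\label{lem:recovery}
There is a choice of kernels for which \eqref{eq:strong} holds.
\end{Lemma}
\begin{proof}
First fix $t$ such that \eqref{eq:un} holds and $\Gamma_t$ is defined, and drop it from the notation. By Lebesgue's density theorem, $u(x)>0$ for a.e.\ $x$ with $\beta(x)>0$. Let $K$ be a compact subset of $(\ell_t,r_t)\cap\{u>0\}$, and let $\delta>0$ be small. For $x\in K$ with $(x,T(x))\in S$ and $T(x)\ge x+2\delta$, put
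\[
\tilde j(x):=(1-\delta)j(x),\qquad\tilde T(x):=(T(x)-\delta)\wedge\delta^{-1}.
\]
Elsewhere put $\tilde j=0$. These coefficients have a profile $\tilde u\le(1-\delta)u$ and a generator $\tilde L$. Since $u>0$ on $(x,y)$ whenever $(x,y)\in S$, the segments $[x,\tilde T(x)]$ lie in one compact subset of $\{u>0\}$.

Let $\kappa_1(x,\cdot)$ be the law with mean $x$ on $\{x-\Delta\tilde j(x),\tilde T(x)\}$, or $\delta_x$ if $\tilde j(x)=0$. The function $\tilde j$ is bounded and $f^n\to f$ uniformly on $K$. So the profile of $\kappa_1$, normalized by $\Delta$, tends to $\tilde u$ uniformly. It also vanishes outside an $O(\Delta)$-neighbourhood of that compact set. By \eqref{eq:un}, it lies below $u^n$ for large $n$. This means that $\mu_{t^n_i}\kappa_1$ precedes $\mu_{t^n_{i+1}}$ in convex-decreasing order. Let $\kappa_2$ be any supermartingale kernel between these two laws, and $\kappa:=\kappa_1\kappa_2$. Write $\kappa\varphi-\varphi=(\kappa_1\varphi-\varphi)+\kappa_1(\kappa_2\varphi-\varphi)$, and apply the bound in \eqref{eq:gen} to $\kappa_2$. We get
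\[
\limsup_n\|f^nL^n\varphi-fL\varphi\|_{L^1}\le\|f(\tilde L-L)\varphi\|_{L^1}+\int|\varphi''|(u-\tilde u).
\]
By dominated convergence, the right side vanishes as $\delta\downarrow0$ and $K$ increases.

It remains to use one kernel for all $t$ in a period. Regard $A_t:=(f_tL_t\varphi_m)_m$ as a point of $(L^1)^{\mathbb N}$, with a bounded metric $d$ for the product topology. Let $d_n(t)$ be the distance from $A_t$ to the set of sequences $(f^n_tL^n_t\varphi_m)_m$ produced by kernels for the period containing $t$. We have shown that $d_n\to0$ a.e. Let $d_n'(t)$ be the average of $d(A_t,A_s)$ over $s$ in that period. Then $d_n'\to0$ a.e.\ by Lebesgue differentiation. In each period choose a time at which $d_n+d_n'$ is at most its average over the period, and a kernel that attains $d_n$ at this time up to $1/n$. This gives the required convergence in measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
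For each period of $\pi_n$, take $\psi_i$ from Lemma \ref{lem:LP}(ii) applied to $(u^n_t,r^n_t)$. Put $H_t:=-\psi_i'(X_{t-})\ge0$ on $(t^n_i,t^n_{i+1}]$. Under any $\P\in\Sc_\infty$, It\^o's formula gives
\[
\sum_i\big[\psi_i(X_{t^n_{i+1}})-\psi_i(X_{t^n_i})\big]+(H\cdot X)_1\ge C(X).
\]
Each $\psi_i$ is a difference of two functions $\psi=\int(k-\cdot)^+g(k)\,dk$ with $0\le g\in C_c(I)$. For these, $\psi(X)$ is a non-negative submartingale on $[0,1]$. It is therefore of class (D), and the increasing terms in its It\^o expansion are integrable. So the local supermartingale $H\cdot X$ is of class (D), and we have a superhedge. Its cost is $\sum_i(t^n_{i+1}-t^n_i)\int\psi_i''u^n_{t^n_i}$. By Lemma \ref{lem:LP} and Fatou's lemma,
\[
\mathbf P_\infty(\mu)\le\mathbf D_\infty(\mu)\le\limsup_n\int_0^1V(u^n_t,r^n_t)\,dt\le\int_0^1V(u_t,r_t)\,dt .
\]
If the right side is $-\infty$, we are done. Otherwise Lemmas \ref{lem:MP} and \ref{lem:recovery} give a solution of \eqref{eq:SDE} in $\Sc_\infty(\mu)$. Any such solution has $\E[C(X)]=\int R(\Gamma_t)\,dt$. This proves the duality and (i).

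For (ii), let $\P\in\Sc_\infty(\mu)$, and let $A$ be the increasing process in the Doob--Meyer decomposition of $X$. Consider the measures
\[
\E\sum_{t:X_t\ne X_{t-}}\delta_{(t,X_{t-},X_t)},\qquad\E\int\delta_{(t,X_{t-})}\,dA_t,\qquad\frac12\E\int\delta_{(t,X_t)}\,d[X]^c_t .
\]
Take expectations in It\^o's formula for the functions $\psi$ above, over arbitrary time intervals. This shows that these measures disintegrate, with respect to $dt$, into plans $\Gamma^\P_t$ for $(u_t,r_t)$. Moreover $\E^\P[C(X)]=\int R(\Gamma^\P_t)\,dt$. If $\P$ is optimal, Proposition \ref{prop:static} forces $\Gamma^\P_t=\Gamma_t$ for a.e.\ $t$.
\end{proof}

\subsection{Convergence of the sequence $(\P^n)_{n\ge1}$}

For $W\in C^2(I)$, write $c_W(x,y):=W(y)-W(x)-W'(x)(y-x)$.

\begin{Assumption}\label{ass:conv}
\begin{itemize}
\item[\rm(i)] $|c|\le c_W$ for some convex, non-increasing, $\mu_1$-integrable $W\in C^2(I)$.
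\item[\rm(ii)] $r_t=\infty$ for all $t$, $f\in C^1(E)$, and $\partial_tf$ is bounded on $E\cap([0,1]\times K)$ for each compact $K\subset I$.
\end{itemize}
\end{Assumption}

By \eqref{eq:ctau}, the inequality in (i) holds as soon as $|\tau(x,y)|\le W''(x)$.

\begin{Theorem}\label{thm:conv}
Let Assumptions \ref{ass:c}, \ref{ass:mu} and \ref{ass:conv}(i) hold. Then $\mathbf P_{\pi_n}(\mu)\to\mathbf P_\infty(\mu)>-\infty$, and $(\P^n)$ is tight. Every limit point belongs to $\Sc_\infty(\mu)$, solves \eqref{eq:SDE} and is optimal.

If Assumption \ref{ass:conv}(ii) also holds, then \eqref{eq:SDE} has exactly one solution $\P^0$ in $\Sc_\infty(\mu)$. It is Markov, and $\P^n\to\P^0$ for every choice of partitions and of optimal one-period couplings.
\end{Theorem}

Weak convergence of the plans is not enough for Lemma \ref{lem:MP}, since the discrete drift could oscillate. The next lemma uses the optimality of each coupling to exclude this.

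\begin{Lemma}\label{lem:strong}
Fix $t$ such that \eqref{eq:un} holds and $\Gamma_t$ is defined. Let $\Gamma^n_t$ be the plans of optimal one-period kernels with finite reward. Along any subsequence on which $\Gamma^n_t\to\Gamma_t$, we have $f^n_tL^n_t\varphi\to f_tL_t\varphi$ in $L^1(I)$ for all $\varphi\in C^2_c(I)$.
\end{Lemma}

\begin{proof}
Drop $t$, and write $\kappa$ for the $n$-th kernel and $J_n$ for its jump measure. We work on a compact interval $K\subset(\ell_t,r_t)$. Each statement below holds for every such $K$, so it may also be used on a slightly larger interval.

For fixed $\delta>0$, the function $\varrho p$ is bounded away from zero on the jumps of length at least $\delta$ whose segment meets $K$. So these jumps have bounded $J_n$-mass. The downward ones among them have $J_n$-mass $o(1)$, since $\Gamma$ has none.

Let $T_d(x):=\inf\supp\kappa(x,\cdot)$. Let $T_u(x):=\sup\supp\kappa(x,\cdot)$ if $\kappa(x,\cdot)$ has mean $x$, and $T_u(x):=\infty$ otherwise. Then $T_d(x)\le x\le T_u(x)$. By Lemma \ref{lem:oneperiod}, after discarding a null set of starting points in $K$,
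\begin{equation}\label{eq:star}
x'\le x\le x'+\eta,\quad y'\in\supp\kappa(x',\cdot),\quad|y'-x'|\le\eta\quad\Longrightarrow\quad y'\notin(T_d(x),T_u(x)).
\end{equation}

\emph{Step 1: downward moves are small and ordered.} Fix $\delta<\eta/4$. The densities $f^n$ are bounded below near $K$, while moves longer than $\delta/3$ from there have probability $O(\Delta)$. So for large $n$ and every $x\in K$, some $x'\in(x-2\delta/3,x-\delta/3)$ has a destination $y'$ within $\delta/3$ of $x'$. Then $y'<x$, and \eqref{eq:star} gives $T_d(x)\ge y'>x-\delta$.

Now \eqref{eq:star} with $y'=T_d(x')$ shows that $T_d$ is non-decreasing on $K$. With $x'=x$, it shows that $T_d(x)$ is the only destination of $x$ in $(\ell,x]$, and that $T_u(x)$ is the only possible destination in $(x,x+\eta]$.

\emph{Step 2: the fluxes converge.} Put $\Phi_n(k):=J_n(x<k<y)$ and $\Psi_n(k):=J_n(y<k<x)$. Conservation of mass gives $\Psi_n=(u^n)'+\Phi_n$. Also $(u^n)'\to u'$ uniformly on $K$, because $F\in C^1(E)$.

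Call $x$ \emph{short} if $x<T_u(x)\le x+\delta$. Let $O_n$ be the union of the intervals $(T_d(x),T_u(x))$ over short $x$ near $K$. It contains these points $x$. We claim that
\begin{equation}\label{eq:short}
\lim_{\delta\downarrow0}\limsup_n\int_{O_n\cap K}\Psi_n=0.
\end{equation}
Fix $k\in O_n\cap K$. Let $y_*$ be the infimum of $T_u(x)$ over short $x$ with $T_d(x)<k<T_u(x)$. Take such an $x$, and put $y:=T_u(x)\le k+2\delta$. By \eqref{eq:star}, no point of $(y,x+\eta]$ moves below $y$. So $\Psi_n(y)=o(1)$, uniformly in $k$.

Next consider a jump $(x',y')$ of length less than $\eta/2$, with $x'<k<y'\le y$. If $x'\le x$, then $y'=y$ by \eqref{eq:star}. If $x'>x$, then $x'$ is short and $y'\ge y_*$. So all these jumps land in $[y_*,y]$. The second marginal has no atoms, so their mass becomes arbitrarily small when $y$ is chosen close to $y_*$. Let $\rho_n$ be the measure of landing points, under $J_n$, of the upward jumps of length at least $\eta/2$. Its mass near $K$ is bounded. Subtracting the identities $\Psi_n=(u^n)'+\Phi_n$ at $k$ and at $y$, we obtain
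\[
\Psi_n(k)\le\sup_{0\le s\le2\delta}|u'(k)-u'(k+s)|+\rho_n((k,k+2\delta])+o(1).
\]
Integrating in $k$ proves \eqref{eq:short}.

Upward jumps of length at most $\delta$ start from short points, where the mean upward and downward displacements are equal. By \eqref{eq:short}, their flux is small in $L^1(K)$. The flux of the longer upward jumps converges boundedly and a.e.\ to its counterpart for $\Gamma$, for all but countably many $\delta$, because $\Gamma^n\to\Gamma$. Hence $\Phi_n\to\Phi$ and
\begin{equation}\label{eq:Psi}
\Psi_n\to u'+\Phi=\beta\quad\text{in }L^1(K).
\end{equation}

\emph{Step 3: the drifts converge.} Put $\tilde f^n(x):=f^n(x)\kappa(x,\{T_d(x)\})$ and $\beta_n(x):=\tilde f^n(x)(x-T_d(x))/\Delta$. We show that $\beta_n\to\beta$ in $L^1(K)$. Take compact intervals $K\subset K_1\subset K_2\subset(\ell_t,r_t)$, each in the interior of the next. Take a smooth $h\ge0$ with $\|hf-\beta\|_{L^1(K_2)}\le\epsilon$. Moves longer than $\delta$ have probability $O(\Delta)$, so
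\[
\int_{K_2}h(f^n-\tilde f^n)\le O(\Delta)+\int_{O_n\cap K_2}hf^n .
\]
By \eqref{eq:short} and \eqref{eq:Psi}, the upper limit of the left side is at most $\epsilon$.

For large $n$, both $T_d$ and $x\mapsto x-\Delta h(x)$ are non-decreasing on $K_2$. So for each $k$, one of the sets $\{x:T_d(x)<k\}$ and $\{x:x-\Delta h(x)<k\}$ contains the other. This lets us move the absolute value outside the inner integral:
\begin{align*}
\int_K|\beta_n-h\tilde f^n|&\le\frac1\Delta\int_{K_1}\int_{K_2}\big|\1_{\{T_d(x)<k\}}-\1_{\{x-\Delta h(x)<k\}}\big|\tilde f^n(x)\,dx\,dk\\
&=\int_{K_1}\Big|\Psi_n(k)-\frac1\Delta\int_{K_2}\1_{\{x-\Delta h(x)<k<x\}}\tilde f^n(x)\,dx\Big|\,dk+o(1).
\end{align*}
Replacing $\tilde f^n$ by $f^n$ costs at most $\epsilon+o(1)$ on each side. After this replacement, the second term inside the last absolute value tends to $hf(k)$ uniformly. By \eqref{eq:Psi}, $\limsup_n\|\beta_n-\beta\|_{L^1(K)}\le4\epsilon$.

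\emph{Step 4: the generators converge.} Merge the upward jumps and the drift of $\Gamma^n$ into $b_n=dx\,b_n(x,dy)$, as before. The mass of $b_n(x,\cdot)$ is $\beta_n(x)$. The measures $b_n$ converge vaguely to $b$, and by Step 3 they converge weakly on $\{x\in K\}$. The function $\xi(x,y):=\int e_{x,y}\varphi''$ is bounded and continuous. By \eqref{eq:gen},
\[
f^nL^n\varphi(x)=\int\xi(x,y)\,b_n(x,dy)+O\big((x-T_d(x))\beta_n(x)\big),\qquad x\in K.
\]
The error vanishes in $L^1(K)$ by Step 1. For continuous $\xi_0$ on $K$, the integral of $|\xi(x,y)-\xi_0(x)|$ against $b_n$ over $\{x\in K\}$ tends to $\int_K|\xi(x,T(x))-\xi_0(x)|\beta(x)\,dx$, which can be made arbitrarily small. With Step 3, this gives $f^nL^n\varphi\to\xi(\cdot,T)\beta=fL\varphi$ in $L^1(K)$.

Finally, by \eqref{eq:gen}, $\int_{I\setminus K}f^n|L^n\varphi|$ is at most a constant times $(p\Gamma^n)(x\notin K)$. This tends to $(p\Gamma)(x\notin K)$, which vanishes as $K\uparrow(\ell_t,r_t)$.
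\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Subtracting a linear function, we may assume $W'(\infty)=0$. Then $\iint W''u_t\,dk\,dt=\mu_1(W)-\mu_0(W)<\infty$. Plans for $(u_t,r_t)$ exist for a.e.\ $t$ by Lemma \ref{lem:LP}(i), and their reward is at least $-\int W''u_t$. So the value is finite.

Let $\P$ be a solution of \eqref{eq:SDE} in $\Sc_\infty(\mu)$, and put $A_t:=\int_0^t(j\1_{\{T=\infty\}})(s,X_s)\,ds$. The paths have finite variation. Hence, almost surely,
\[
\sum_ic(X_{t^n_i},X_{t^n_{i+1}})\to C(X),\qquad Q_n:=\sum_ic_W(X_{t^n_i},X_{t^n_{i+1}})\to Q:=\sum_tc_W(X_{t-},X_t).
\]
The local martingale $X+A$ is bounded below by $-X^-$, which is of class (D), so it is a supermartingale. As $W'\le0$, this gives
\[
\E[Q_n]\le\mu_1(W)-\mu_0(W)-\E\sum_i|W'(X_{t^n_i})|(A_{t^n_{i+1}}-A_{t^n_i}).
\]
By Fatou's lemma, $\limsup\E[Q_n]\le\mu_1(W)-\mu_0(W)-\E\int|W'(X_s)|\,dA_s$. The right side equals $\E[Q]$, as one sees by integrating the profile of $\Gamma_t$ against $W''$. Fatou's lemma applied to the sums of $c+c_W\ge0$ now yields
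\[
\liminf_n\mathbf P_{\pi_n}(\mu)\ge\E[C(X)]=\int_0^1V(u_t,r_t)\,dt.
\]

On the other hand, $\mathbf P_{\pi_n}(\mu)=\int R(\Gamma^n_t)\,dt$, where $\Gamma^n_t$ are the plans of the optimal kernels. We have $R(\Gamma^n_t)\le0$, and $\limsup_nR(\Gamma^n_t)\le V(u_t,r_t)$ a.e.\ by Lemma \ref{lem:LP}(i). It follows that $R(\Gamma^n_t)\to V(u_t,r_t)$ in $L^1(dt)$, and the values converge.

Every subsequence has a further one along which $R(\Gamma^n_t)\to V(u_t,r_t)$ for a.e.\ $t$. Along it, $\Gamma^n_t\to\Gamma_t$ for a.e.\ $t$, by Lemma \ref{lem:LP}(i) and the uniqueness in Proposition \ref{prop:static}. Lemma \ref{lem:strong} then gives \eqref{eq:strong}. The first part follows from Lemma \ref{lem:MP} and Theorem \ref{thm:opt}, and the second from Proposition \ref{prop:unique} below.
\end{proof}

\subsection{Uniqueness of the limiting process}

\begin{Proposition}\label{prop:unique}
Let Assumption \ref{ass:conv}(ii) hold and $\mathbf P_\infty(\mu)>-\infty$. Then \eqref{eq:SDE} has only one solution in $\Sc_\infty(\mu)$. It is Markov and has a.s.\ finitely many jumps.
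\end{Proposition}

We have no continuity estimate for $T$. What we can show is that the drift has a derivative in $L^1_{\rm loc}$, and this suffices.

\begin{Lemma}\label{lem:landing}
In the setting of Proposition \ref{prop:unique}, the following holds for a.e.\ $t$. The $J_t$-mass of the jumps that start or land in a compact set $K\subset I$ is bounded by an integrable function of $t$. Moreover, the second marginal of $J_t$ is absolutely continuous.
\end{Lemma}

\begin{proof}
Drop $t$, and note that $u''=\partial_tf$ on $(\ell_t,\infty)$. Let $M$ bound $|\partial_tf|$ near $K$. Jumps of length at least $\eta$ that start or land in $K$ have mass at most a constant times the supremum of $u$ near $K$, which is integrable in $t$.

Let $(x,y)\in S$ lie near $K$, with $y-x<\eta$. By (a) in the proof of Proposition \ref{prop:static}, no mass of $b$ starts in $(x,y)$ and ends beyond $y$. So $v_z(y)=u(y)$ for $z\in[x,y)$. By \eqref{eq:v}, for $z>\ell_t$ the convex function $v_z$ is tangent to $u$ wherever they touch. Hence $v_z''\le M\,dy$ on the contact set. But $v_z''$ is the measure of landing points in $(z,\infty)$ of the jumps starting before $z$. Applying this on intervals $(z,z+\delta)$, we see that the jumps with length in $[\delta,\eta)$ land with density at most $M$. Letting $\delta\downarrow0$ proves the first claim.

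Thus $\Phi$ has locally bounded variation, and $d\Phi$ is the first marginal of $J$ minus the second. So on $(\ell_t,\infty)$ the singular part of $d\beta$ is minus the singular part of the second marginal. Suppose that it is not zero. Then there are $\delta>0$ and a compact set such that the jumps inside this set, of length at least $\delta$, have a landing measure with non-zero singular part. The same is true after restricting the starting points to a suitable interval of length $\eta_1$, as small as we like. Call the resulting landing measure $\rho$.

The Cantor part of $d\beta$ does not charge $\{\beta=0\}$ \cite[Proposition 3.92]{AFP}, and at an atom $y$ of $\rho$ we have $\beta(y-)>\beta(y+)$. So there is $y$ with
\[
\beta(y-)>0\qquad\text{and}\qquad\rho((y-h,y+h))/h\to\infty\quad(h\downarrow0).
\]
The starting points of these jumps have bounded density. Hence for small $h$ there are $(x_1,y_1),(x_2,y_2)\in S$ among them with $|y_i-y|<h$ and $0<x_2-x_1\le\eta_1$, and such that $(x_2-x_1)/h\to\infty$. There is also $(x_3,y_3)\in S$ with $x_3\in(y-3h,y-2h)$ and $y_3>y+7h$. Otherwise the jumps starting in $(y-3h,y-2h)$ would have mass at least $\beta(y-)/20$, which is impossible for small $h$ by the first claim.

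Let $\epsilon<h$, and make three changes.
\begin{enumerate}
\item Move unit masses of $J$ from $(x_1,y_1)$ to $(x_1,y_1+\epsilon)$, and from $(x_2,y_2)$ to $(x_2,y_2-\epsilon)$. The profile rises by $\epsilon$ on $(x_1,x_2)$, changes by at most $\epsilon$ on $(y-2h,y+2h)$, and is unchanged elsewhere. Since $-c_{xy}=\tau+(y-x)\tau_y$, the reward changes by
\[
\epsilon\int_{x_1}^{x_2}[\tau(k,y_1)+(y_1-k)\tau_y(k,y_1)]\,dk+O(\epsilon h).
\]
\item Move a further $J$-mass $\epsilon/(y_1-x_2)$ from $(x_1,y_1)$ to $(x_2,y_1)$. On $(x_1,x_2)$ the profile falls by at least $\epsilon$ and at most $\epsilon+O(\epsilon(x_2-x_1))$. The reward changes by $-\epsilon\int_{x_1}^{x_2}\tau(k,y_1)\,dk+O(\epsilon(x_2-x_1)^2)$.
\item Take $b$-mass $2\epsilon$ at $(x_3,y_3)$ and move its starting point to $y+2h$, keeping its $J$- or $B$-mass. On $(x_3,y+2h)$ the profile falls by an amount between $\epsilon$ and $2\epsilon$. The reward changes by $O(\epsilon h)$.
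\end{enumerate}
Altogether the profile has not increased, and we restore it by diffusion. The total change in reward is
\[
\epsilon\Big(\int_{x_1}^{x_2}(y_1-k)\tau_y(k,y_1)\,dk+O((x_2-x_1)^2)+O(h)\Big).
\]
The integrand is bounded away from zero, and no constant depends on $\eta_1$ or $h$. So the change is positive when $\eta_1$, and then $h$, are small. This contradicts the exchange principle.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unique}]
Paths have relatively compact range in $I$, so by Lemma \ref{lem:landing} they have finitely many jumps. Let $\P,\P'$ be two solutions whose joint laws agree at times $s_1<\dots<s_k=s$. Let $0\le Y\le1$ be a function of $X$ at these times. For $t\ge s$, let $m_t$ be the density of $\E^\P[Y;X_t\in\cdot\,]-\E^{\P'}[Y;X_t\in\cdot\,]$. Then $|m|\le f$, $m_s=0$, and, in the sense of distributions,
\begin{equation}\label{eq:FP}
\partial_tm-\partial_x(jm)=\Nc m-\nu m .
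\end{equation}
Here $\Nc m$ is the density of the image of $\nu m\,dx$ under $T$. By Lemma \ref{lem:landing} it exists, and the right side is integrable on $[s,1]\times K$ for compact $K\subset I$. The same lemma shows that $j=(\partial_tF+\Phi)/f$ and $\partial_xj$ are locally integrable on $E$.

We use the commutator lemma of DiPerna and Lions \cite[Lemma II.1]{DL}. It states that, for such $j$ and locally bounded $m$, the mollifications in $x$ satisfy $\partial_x(jm)_\epsilon-\partial_x(jm_\epsilon)\to0$ in $L^1_{\rm loc}$. Mollify \eqref{eq:FP}, multiply by the sign of $m_\epsilon$, and let $\epsilon\downarrow0$. This gives
\[
\partial_t|m|-\partial_x(j|m|)\le\Nc|m|-\nu|m|\quad\text{on }E,
\]
with zero initial value at time $s$.

Test this with $\varphi(x)\chi(F(t,x))$, where $0\le\varphi\in C^2_c(I)$, and $\chi$ is smooth, non-decreasing and zero near $0$. The term containing $\chi'$ is $|m|\varphi\chi'(F)(\partial_tF-jf)=-|m|\varphi\chi'(F)\Phi\le0$, so it can be dropped. Letting $\chi\uparrow\1_{(0,1]}$, we get for a.e.\ $t$
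\[
\int\varphi|m_t|\le\int_s^t\!\!\int|m|\,L\varphi\le\int|\varphi''|U .
\]
Recall that $U$ is bounded and $U(k)=o(1\wedge(k-\ell))$ at $\ell$. So rescaled cutoff functions $\varphi\to1$ make the right side vanish. Thus $m_t=0$ for a.e.\ $t$, and for all $t$ by weak continuity. By induction on the number of times, starting from $s=0$, we get $\P=\P'$.

The same argument applies to the density of $\E^\P[(Y-\E^\P[Y|X_s]);X_t\in\cdot\,]$, and gives the Markov property.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Spence--Mirrlees rewards}

Under \eqref{eq:SM} the coefficients can be read off the graph of $u_t$.

\begin{Proposition}\label{prop:SM}
Suppose that \eqref{eq:SM} holds and $\mathbf P_\infty(\mu)>-\infty$. Put
\[
a(t,x):=0\wedge\inf_{y>x}\frac{u_t(y)-u_t(x)}{y-x}.
\]
Then $jf=\partial_tF-a$ a.e. Moreover, a.e.\ on $\{j>0\}$, with $\inf\emptyset=\infty$,
\[
T(t,x)=\inf\{y>x:u_t(y)=u_t(x)+a(t,x)(y-x)\}.
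\]
\end{Proposition}
\begin{proof}
Drop $t$. By \eqref{eq:v}, $-\Phi\le a\le u'$ a.e. This settles the case $\beta(x)=0$. Now let $x$ be a point of approximate continuity of $\beta$ and $T$, with $\beta(x)>0$. Then $(x,T(x))\in S$. Under \eqref{eq:SM} the gain \eqref{eq:gain} is always positive, so no two points of $S$ cross. Hence $v_x$ is affine on $(x,T(x))$, with slope $-\Phi(x)$.

If $T(x)=\infty$, this slope is zero. If $T(x)<\infty$, the absence of crossings also gives $v_x(T(x))=u(T(x))$. In both cases $-\Phi(x)=a(x)$. Finally, $v_x<u$ on $(x,T(x))$, because $b$ charges points arbitrarily close to $(x,T(x))$ that start to the right of $x$.
\end{proof}

\begin{Remark}\rm
The marginals in \cite[Theorem 3.14]{BDN} satisfy Assumptions \ref{ass:mu} and \ref{ass:conv}(ii). (There $r_t$ must be constant by Assumption 3.7, and strictly increasing when finite by Assumption 3.1, so $r_t=\infty$.) Where $T<\infty$, tangency at $T$ gives
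\[
\int_x^T(x-\xi)\,\partial_tf(t,\xi)\,d\xi=0,\qquad jf=\partial_tF(t,x)-\partial_tF(t,T).
\]
Where $T=\infty$ and $j>0$, we have $jf=\partial_tF$. These are the coefficients of \cite{BDN}. The reward with $c_{xy}=e^{-x^2}/(1+e^y)$ satisfies \eqref{eq:SM}, and also Assumption \ref{ass:conv}(i) with $W''=e^{-x^2}$. The decreasing couplings are optimal for it by \cite{NS}, so Theorem \ref{thm:conv} contains the convergence of their iterations. By Proposition \ref{prop:SM} and Theorem \ref{thm:opt}, the limit is optimal for every reward satisfying \eqref{eq:SM}, with no growth condition.
\end{Remark}

\subsection{Bachelier marginals with a twisted reward}\label{sec:bachelier}

Let $\mu_t$ be normal with mean $-s$ and variance $s$, where $s=1+t$. Up to a shift of time, this is the example of \cite[Section 4.2]{BDN}. Let $\P^D$ be the limit of the iterated decreasing couplings. Let $c_m$ be the reward given by \eqref{eq:ctau} with
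\[
\tau_m(x,y):=-\frac{e^{-x^2}}{1+me^{m(y-4)}},\qquad m\ge1 .
\]
All the assumptions of Theorem \ref{thm:conv} hold, with $W''=e^{-x^2}$.

\begin{Proposition}
For large $m$, the law $\P^D$ is not optimal for $c_m$. In particular, the limit $\P^0$ of Theorem \ref{thm:conv} for $c_m$ differs from $\P^D$.
\end{Proposition}
\begin{proof}
Here $u_t=\frac12f_t+F(t,\cdot)>0$, $u_t'(k)=f_t(k)(s-k)/(2s)$, and $u_t''(k)>0$ for $k>\sqrt{s(s+1)}$. So $u_t$ is decreasing and strictly convex on $[3,\infty)$. By Proposition \ref{prop:SM}, the plan of $\P^D$ has no jump or drift starting there. On $[3,4]$, its jumps landing below $4$ therefore have profile
\[
u_t(k)-u_t(4)-u_t'(4)(k-4)\ge\alpha_0(4-k)^2,
\]
and the rest of the plan has profile at least $u_t(4)\ge\alpha_0$. Here $\alpha_0>0$ does not depend on $t$.

We first compute rewards with the pointwise limit $\tau_\infty(x,y)=-e^{-x^2}\1_{\{y<4\}}$. Turn all jumps landing below $4$ into diffusion, which leaves the reward unchanged. Turn a fraction $\epsilon$ of the rest into diffusion, which costs $O(\epsilon)$. The diffusion now has density at least
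\[
\alpha_0((4-k)^2+\epsilon)\ge2\alpha_0\sqrt\epsilon\,(4-k)\quad\text{on }[3,4].
\]
So part of it can be replaced by jumps from $3$ to $4$, of mass $2\alpha_0\sqrt\epsilon$. This gains $2\alpha_0\sqrt\epsilon\int_3^4(4-k)e^{-k^2}dk$.

For a small fixed $\epsilon$, the new plans are strictly better, uniformly in $t$. By dominated convergence, their reward integrated over $t$ is also strictly larger for $\tau_m$ when $m$ is large. Theorem \ref{thm:opt} concludes.
\end{proof}

\appendix

\section{Compactness and duality for plans}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:LP}]
We have $R(\Gamma)=\int q\,d\Gamma$ with $q(x,y):=\theta_{x,y}(\tau(\cdot,y))$. This function is non-positive, continuous on $I^2$ and zero at $y=\infty$. So it is upper semicontinuous on $Z$. For $g\in C_c(I)$, the function $\theta(g):(x,y)\mapsto\theta_{x,y}(g)$ is continuous on $Z$. We claim that for each $\epsilon>0$ there are compact sets $K\subset I$ and $Z_0\subset Z$ with
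\begin{equation}\label{eq:tail}
\theta(|g|)\le\epsilon\,\theta(w\1_K)\quad\text{outside }Z_0.
\end{equation}
In particular $\theta(g)/p\in C_0(Z)$.

Let $\supp g\subset[a_1,a_2]\subset I$. By \eqref{eq:w}, we can choose $a_0\in(\ell,a_1)$ and then $a_3>a_2$ such that
\[
\int_{a_0}^{a_1}\frac{k-a_0}{a_2-a_0}w(k)\,dk\ge\frac{\|g\|_{L^1}}\epsilon,\qquad\int_{a_2}^{a_3}\frac{k-a_2}{a_2-a_0}w(k)\,dk\ge\frac{\|g\|_{L^1}}\epsilon .
\]
Put $K:=[a_0,a_3]$ and $Z_0:=K\times[a_0,\infty]$. If $(x,y)\notin Z_0$ and $\theta_{x,y}(|g|)>0$, there are three cases.
\begin{itemize}
\item $x<a_0$ and $y>a_1$. Then the density of $\theta_{x,y}$ is non-increasing on $(a_0,\infty)$.
\item $y<a_0$ and $x>a_1$. Then $\Theta_{x,y}\le a_2-y$ on $\supp g$, and $\Theta_{x,y}(k)\ge(a_2-y)\frac{k-a_0}{a_2-a_0}$ on $(a_0,a_1)$.
\item $a_0\le y<a_2$ and $x>a_3$. Then $\Theta_{x,y}\le a_2-a_0$ on $\supp g$, and $\Theta_{x,y}(k)\ge k-a_2$ on $(a_2,a_3)$.
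\end{itemize}
Each case gives \eqref{eq:tail}.

(i) The measure $p\Gamma_n$ has mass $\int wu_n$. Choose $\chi\in C_c(I)$ with $0\le\chi\le1$ and $\sup_n\int(1-\chi)wu_n$ small. By \eqref{eq:tail} with $g=\chi w$ and $\epsilon=1/2$, we have $p\le2\theta((1-\chi)w)$ outside a compact set. So $(p\Gamma_n)$ is tight. Since $\theta(g)/p$ is bounded and continuous, each limit has profile $u$. It is carried by the closed set $Z_r:=\{x\le r\}\cap\{y\le r\text{ or }y=\infty\}$. The inequality for $R$ holds because $q/p$ is non-positive and upper semicontinuous.

(ii) Let $M:=\int wu$ and $V(u,r)<v'<v$. The non-negative measures $m$ on $Z_r$ of mass at most $M$ form a vaguely compact convex set. For $g\in C_c(I)$, the map
\[
\mathcal L(m,g):=\int gu+\int\frac{q-\theta(g)}p\,dm
\]
is affine and upper semicontinuous in $m$. Its infimum over $g$ is $R(m/p)$ if $m/p$ has profile $u$, and $-\infty$ otherwise. By compactness, there are $g_1,\dots,g_N$ with $\min_i\mathcal L(m,g_i)<v'$ for all $m$. Separation in $\R^N$ gives a convex combination $g$ of them with $\sup_m\mathcal L(m,g)\le v'$. This means that, for some $s\ge0$,
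\[
\theta(g)+sp\ge q\ \text{ on }Z_r,\qquad\int gu+sM\le v'.
\]
Take $s'>s$ with $\int gu+s'M<v$, and take $K,Z_0$ from \eqref{eq:tail} with $\epsilon=s'$. By Dini's theorem there is $\chi\in C_c(I)$ with $\1_K\le\chi\le1$ and $s'\theta(\chi w)\ge sp$ on $Z_0$. Then $\tilde g:=g+s'\chi w$ satisfies $\theta(\tilde g)\ge q$ on $Z_r\cap Z_0$, and $\theta(\tilde g)\ge0\ge q$ outside $Z_0$. Also $\int\tilde gu<v$. At $y=\infty$, on the diagonal and off the diagonal, the inequality $\theta(\tilde g)\ge q$ gives the three stated properties of $\psi$.
\end{proof}

\section{One-period optimizers for a twisted reward}

We keep the notation $T_d,T_u$ from the proof of Lemma \ref{lem:strong}.

\begin{Lemma}\label{lem:oneperiod}
Let $\kappa$ be an optimal supermartingale kernel from $\mu_s$ to $\mu_t$, with finite reward. Let $K\subset I$ be a compact interval, and $\eta$ as in Lemma \ref{lem:tangent} for a neighbourhood of $K$. Then \eqref{eq:star} holds for all $x',x\in K$ outside a $\mu_s$-null set.
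\end{Lemma}

\begin{proof}
Consider the image of $\mu_s$ under $x\mapsto(x,\kappa(x,\cdot))$, with the $1$-Wasserstein topology on the second factor. Discard the null set of $x$ that are not mapped into its support. Suppose that \eqref{eq:star} fails for remaining points $x'<x$. Then $x$ has a destination $y^-<y'$.

If $x$ also has a destination $y^+>y'$, write $y'=(1-\vartheta)y^-+\vartheta y^+$. Exchange the mass $\delta_{y'}$ sent from $x'$ with the mass $(1-\vartheta)\delta_{y^-}+\vartheta\delta_{y^+}$ sent from $x$. Marginals and conditional means are preserved. By Lemma \ref{lem:tangent} with $z=y'$, the gain is
\[
\int_{x'}^x\big[c_x(k,y')-(1-\vartheta)c_x(k,y^-)-\vartheta c_x(k,y^+)\big]\,dk>0 .
\]
Otherwise $\kappa(x,\cdot)$ has mean less than $x$, and we exchange $\delta_{y'}$ with $\delta_{y^-}$. This lowers the mean at $x'$ and raises it at $x$, which is allowed for small masses. The gain is $\int_{x'}^x[c_x(k,y')-c_x(k,y^-)]\,dk$, which is positive by the same lemma.

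By the choice of the remaining points, there are sets of positive measure near $x'$ and $x$ on which $\kappa$ gives mass bounded below to small neighbourhoods of the relevant destinations. In the second case, the loss of mean on the set near $x$ is bounded below as well. Averaging the exchange over these sets and neighbourhoods, with a small weight, contradicts optimality.

It remains to treat $x'=x$. Fix rationals $z_1<z_2$. Consider the remaining $x\in K$ with $T_d(x)<z_1$ and $T_u(x)>z_2$ that have a destination in $(z_1,z_2)$ within distance $\eta$. By the case already proved, any two of them are more than $\eta$ apart. So only countably many further points have to be discarded, and $\mu_s$ has no atoms.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AFP} L.~Ambrosio, N.~Fusco and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
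\bibitem{BDN} E.~Bayraktar, S.~Deng and D.~Norgilas. Supermartingale Brenier's theorem with full-marginals constraint. arXiv:2212.14174, 2022.
\bibitem{BHP} M.~Beiglb\"ock, P.~Henry-Labord\`ere and F.~Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.} 17, 2013.
\bibitem{BHN} M.~Beiglb\"ock, D.~Hobson and D.~Norgilas. The potential of the shadow measure. \emph{Electron. Commun. Probab.} 27, 2022.
\bibitem{BJ} M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44, 2016.
\bibitem{BHJ} M.~Br\"uckerhoff, M.~Huesmann and N.~Juillet. Shadow martingales: a stochastic mass transport approach to the peacock problem. \emph{Electron. J. Probab.} 27, 2022.
\bibitem{CGMY} P.~Carr, H.~Geman, D.~Madan and M.~Yor. From local volatility to local L\'evy models. \emph{Quant. Finance} 4, 2004.
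\bibitem{DL} R.~J.~DiPerna and P.-L.~Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.} 98, 1989.
\bibitem{Fi} A.~Figalli. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. \emph{J. Funct. Anal.} 254, 2008.
\bibitem{GHT} A.~Galichon, P.~Henry-Labord\`ere and N.~Touzi. A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options. \emph{Ann. Appl. Probab.} 24, 2014.
\bibitem{GM} W.~Gangbo and R.~J.~McCann. The geometry of optimal transportation. \emph{Acta Math.} 177, 1996.
\bibitem{GTT} G.~Guo, X.~Tan and N.~Touzi. Tightness and duality of martingale transport on the Skorokhod space. \emph{Stochastic Process. Appl.} 127, 2017.
\bibitem{HLTT} P.~Henry-Labord\`ere, X.~Tan and N.~Touzi. An explicit martingale version of the one-dimensional Brenier's theorem with full marginals constraint. \emph{Stochastic Process. Appl.} 126, 2016.
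\bibitem{HLT} P.~Henry-Labord\`ere and N.~Touzi. An explicit martingale version of the one-dimensional Brenier theorem. \emph{Finance Stoch.} 20, 2016.
\bibitem{Ho} D.~Hobson. Mimicking martingales. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem{HK} D.~Hobson and M.~Klimmek. Model-independent hedging strategies for variance swaps. \emph{Finance Stoch.} 16, 2012.
\bibitem{JS} J.~Jacod and A.~N.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Second edition, Springer, 2003.
\bibitem{Ju} N.~Juillet. Martingales associated to peacocks using the curtain coupling. \emph{Electron. J. Probab.} 23, 2018.
\bibitem{NS} M.~Nutz and F.~Stebegg. Canonical supermartingale couplings. \emph{Ann. Probab.} 46, 2018.
\end{thebibliography}

\end{document}
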